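# Incrementally Stable Exact Differentiators of Arbitrary Order with One Additional State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case error bounds for sliding mode differentiators compare a noisy input with a noise-free one. This paper constructs, for every order, a finite-dimensional exact differentiator that admits a bound for *any two* measurable, locally bounded inputs. It is obtained by adding one state, a leaky peak detector, to Levant's differentiator. Under explicit parameter conditions, its solutions are unique, forget their initial state exponentially, and depend Hölder continuously on the input, uniformly in time. The Hölder exponent can be tuned arbitrarily close to the best possible one. The differentiator is exact in finite time, and its accuracy has optimal order for noise amplitudes up to a freely chosen level. Conversely, under a mild regularity assumption, no exact differentiator with static output injection and power-law accuracy depends continuously on its input.

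## 1 Introduction

The robust exact differentiators of Levant (1998, 2003) estimate the derivatives of a signal $f$ with $|f^{(n)}|\le L$ from a measurement $u=f+\eta$. They are exact without noise, and their error has optimal order in the unknown noise amplitude $N$. For the super-twisting differentiator, where $n=2$, Seeber (2023) determines the worst-case error up to a factor of at most two, under a condition on the gains.

Such bounds confine all responses to a neighborhood of the true derivative, but do not describe what happens inside it. They leave open whether a noisy input determines the output, whether the initial state is forgotten, and whether a small further perturbation, such as a finer quantization, has a small effect. Stable linear differentiators have all three properties, but they are not exact.

Seeber and Haimovich (2026) call a differentiator *strongly robust* if small perturbations of any input cause uniformly small changes of the output. For every order, they construct an exact differentiator that has this property at all positive times, along with optimal error constants. It is an operator acting on the past input rather than a differential equation or inclusion. To the author's knowledge, no strongly robust exact differentiator with a finite-dimensional state has been given.

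This paper provides one for every order, with $n+1$ states. If its gains correspond to real, sufficiently separated poles and its additional state decays slowly enough, then it is incrementally input-to-state stable in the sense of Angeli (2002), with a Hölder gain. It is also shown that the customary structure with $n$ states and static output injection cannot achieve this together with a power-law error bound.

Adapting an observer to its output error is an established idea, see Sanfelice and Praly (2011) and Cocetti et al. (2019). Seeber and Haimovich (2023) obtain exactness by adapting the time scale of a linear differentiator. The proof below uses contraction analysis (Lohmiller and Slotine, 1998; Forni and Sepulchre, 2014) and a gain-dependent weight in the spirit of Praly (2003). The new elements are an adaptation law and a norm for which the adaptation loop remains contracting as the gain becomes infinite.

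Section 2 defines the differentiators. Section 3 states the impossibility result and the main result, Theorem 3.2, which is proven in Section 4. Section 5 treats the first-order case as an example, and Section 6 concludes. The proofs of the proposition and the lemmata are in the appendix.

**Notation:** Throughout, $n\ge2$. The maximum norm of a vector is $|\mathbf z|$, and $\lfloor e\rceil^p=|e|^p\operatorname{sign}(e)$. The shift matrix $\mathbf J$ is given by $(\mathbf J\mathbf z)_i=z_{i+1}$ with $z_{n+1}=0$, and $\mathbf b=[0\ \cdots\ 0\ 1]^{\mathrm T}$. For a signal $f$, write $\mathbf f=[f\ \dot f\ \cdots\ f^{(n-1)}]^{\mathrm T}$. Constants denoted by $C$ may change from line to line.

## 2 Exact differentiators

An *input* is a Lebesgue measurable, locally bounded function $u:\mathbb R_{\ge0}\to\mathbb R$. The set $\mathcal E_N$ consists of the inputs bounded by $N$ in absolute value. For $L>0$, the set $\mathcal F_L$ consists of the functions whose derivative of order $n-1$ is Lipschitz continuous with constant $L$. The estimate of $\mathbf f$ is denoted by $\mathbf y$, and $e=u-y_1$ is the *residual*.

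### 2.1 Static output injection

Most differentiators in use have the form

$$\dot{\mathbf y}=\mathbf J\mathbf y+\boldsymbol\phi(e).\tag{1}$$

It is assumed that $\boldsymbol\phi:\mathbb R\to\mathbb R^n$ is locally Lipschitz continuous on $\mathbb R\setminus\{0\}$ and has finite one-sided limits $\boldsymbol\phi(0^\pm)$. Following Filippov (1988), the injection at $e=0$ may take any value in the segment $\Phi_0$ between these limits. Levant's differentiator corresponds to

$$\phi_i(e)=\lambda_iL^{i/n}\lfloor e\rceil^{1-i/n}.\tag{2}$$

This equals the high-gain injection $\lambda_ie/T^i$ with the time scale $T=(|e|/L)^{1/n}$.

### 2.2 Differentiator with a peak detector

The proposed differentiator computes $T$ from a decaying peak value of $|e|$ instead. Its parameters are $\lambda_1,\dots,\lambda_n,\varepsilon,\bar T>0$ and $\gamma\in(0,\frac12)$. Define $\bar N=L\bar T^n$ and

$$\Gamma(x)=x^n\exp(x^\gamma),\qquad R(x)=\min\{1,\Gamma^{-1}(x)\}^{1-\gamma}.$$

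With initial values $\mathbf y(0)\in\mathbb R^n$ and $r_0\in[0,1]$, the differentiator is

$$\dot y_i=y_{i+1}+\lambda_i\frac{e}{T^i}\quad(i=1,\dots,n),\qquad T=\bar T\,r^{1/(1-\gamma)},\tag{3a}$$

$$r(t)=\max\left\{r_0-\frac{\varepsilon t}{\bar T},\ \sup_{0\le\sigma\le t}\left[R\!\left(\frac{|e(\sigma)|}{\bar N}\right)-\frac{\varepsilon(t-\sigma)}{\bar T}\right]\right\},\tag{3b}$$

where $y_{n+1}=0$. If $T=0$, then $e=0$ by (3b), and (3a) is replaced by the sliding mode of (1)–(2), namely $\dot y_i=y_{i+1}$ for $i<n$ and $|\dot y_n|\le\lambda_nL$. A *solution* is a pair $(\mathbf y,r)$, with locally absolutely continuous $\mathbf y$, that satisfies (3a) almost everywhere and (3b) everywhere.

The variable $r\in[0,1]$ decreases at the rate $\varepsilon/\bar T$ unless the residual holds or pushes it up, possibly by a jump. It is a state: a solution restarted at $t_0$ from $\mathbf y(t_0)$ and $r_0=r(t_0)$ again satisfies (3). Hence no past inputs need to be stored.

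## 3 Main Results

### 3.1 Limitation of static output injection

The following proposition, proven in Appendix A.1, motivates the additional state.

**Proposition 3.1.** *Consider (1) with $\boldsymbol\phi$ as in Section 2.1, and suppose that*

*(E) for each $f\in\mathcal F_L$, $\mathbf y=\mathbf f$ is a solution with input $u=f$;*

*(A) there are $K,\kappa>0$ such that, for all sufficiently small $N$ and all $f\in\mathcal F_L$, $\eta\in\mathcal E_N$, every solution on $\mathbb R_{\ge0}$ with input $f+\eta$ and $\mathbf y(0)=\mathbf f(0)$ satisfies $\limsup_{t\to\infty}|\mathbf y(t)-\mathbf f(t)|\le KN^\kappa$.*

*Then, for every $N>0$, there exist $u\in\mathcal E_N$, $t^*>0$, and two solutions $\mathbf y,\tilde{\mathbf y}$ with input $u$ and zero initial state such that $y_i(t^*)\ne\tilde y_i(t^*)$ for all $i$. On $[0,t^*]$, each of them is a uniform limit of solutions with zero initial state whose inputs converge uniformly to $u$ and admit no other such solution.*

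By the last statement, no rule for selecting among the solutions makes (1) continuous with respect to its input. This applies to Levant's differentiator of any order with gains as in Levant (2003). In that case, rescaling the example for $N=L=1$ yields a gap in $y_i$ proportional to $L^{(i-1)/n}N^{1-(i-1)/n}$, which is the order of the worst-case error itself.

### 3.2 Incremental stability and accuracy

Define $|\mathbf z|_*=\max_i\bar T^{i-1}|z_i|/\bar N$ and $\omega(x)=x^{(1-2\gamma)/n}+x$.

**Theorem 3.2.** *Let $L,\bar T>0$ and $\gamma\in(0,\frac12)$. Suppose that*

$$\chi(s)=s^n+\lambda_1s^{n-1}+\dots+\lambda_n=\prod_{j=1}^n(s+p_j)$$

*with $0<p_1<\dots<p_n$, and that*

$$\lambda_n>1,\qquad\max_j\sum_{k>j}\frac{2p_j}{p_k-p_j}\le\gamma,\qquad0<\varepsilon\le\frac{\gamma p_1}{40n^2}.\tag{4}$$

*Then the following statements hold with $\nu=\gamma\varepsilon/(8n)$ and a constant $C$ that depends only on $n,\lambda_1,\dots,\lambda_n,\gamma,\varepsilon$.*

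*(a) For every input and every initial state, (3) has exactly one solution on $\mathbb R_{\ge0}$.*

*(b) Any two solutions whose inputs satisfy $\sup_t|u(t)-\tilde u(t)|\le\delta$ fulfill*

$$|\mathbf y(t)-\tilde{\mathbf y}(t)|_*+|r(t)-\tilde r(t)|\le C\,\omega(D)\exp(-\nu t/\bar T)+C\,\omega(\delta/\bar N)\tag{5}$$

*for all $t\ge0$, where $D=|\mathbf y(0)-\tilde{\mathbf y}(0)|_*+|r_0-\tilde r_0|$.*

*(c) If $u=f+\eta$ with $f\in\mathcal F_L$, $\eta\in\mathcal E_N$, and $N\ge0$, then*

$$|y_i(t)-f^{(i-1)}(t)|\le C\left(L^{\frac{i-1}n}N^{1-\frac{i-1}n}+\frac N{\bar T^{i-1}}\right)\tag{6}$$

*for $i=1,\dots,n$ and all $t\ge C\bar T\log(2+|\mathbf y(0)-\mathbf f(0)|_*)$.*

For $N=0$, statement (c) is exactness in finite time. For $D=0$, statement (b) gives strong robustness from the beginning in the sense of Seeber and Haimovich (2026). The inputs in (b) need not be close to $\mathcal F_L$.

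**Remark 3.3 (Parameter range).** For $p_j=q^j$ with $q>1$, the sums in (4) are at most $2q/(q-1)^2$, and $\lambda_n>1$. Thus $q=6$ and $\gamma=12/25$ are admissible for every $n$. Increasing $q$ makes arbitrarily small $\gamma$ admissible.

**Remark 3.4 (Tightness of the exponents).** The signals $0$ and $\delta\sin((L/\delta)^{1/n}t)$ belong to $\mathcal F_L$ and differ by at most $\delta$. Their derivatives of order $i-1$ differ by $L^{(i-1)/n}\delta^{1-(i-1)/n}$ at arbitrarily large times. Hence no exact differentiator satisfies (5) with an exponent above $1/n$, and Remark 3.3 shows that $1/n$ can be approached. The same signals show that (6) has optimal order for $N\le\bar N$, where its first term dominates.

**Remark 3.5 (Tuning guideline).** The level $\bar N$ may be chosen freely through $\bar T$. A larger $\bar T$ extends the range of optimal accuracy and slows down the forgetting in (5). Neither $C$ nor the bound on $\varepsilon$ has been optimized.

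## 4 Lyapunov Function and Proof of the Theorem

Dividing $t$ by $\bar T$, $u$ by $\bar N$, and $y_i$ by $\bar N/\bar T^{i-1}$ reduces the theorem to the case $L=\bar T=1$. This normalization and (4) are assumed here and in Appendices A.2 and A.3. Abbreviate

$$T_r=r^{1/(1-\gamma)},\qquad g(T)=\frac{T^\gamma\exp(T^\gamma)}{1-\gamma},\qquad c=\frac\gamma{8n}<\frac1{32}.$$

### 4.1 Lyapunov function

The polynomials $\chi_j(s)=\chi(s)/(s+p_j)$ form a basis of the polynomials of degree less than $n$. For $\mathbf z\in\mathbb R^n$, $r\in(0,1]$, and $T=T_r$, define $\mathbf w=\mathbf W_T\mathbf z$ and a norm of $\mathbf z$ by

$$\sum_{i=1}^nz_i\left(\frac sT\right)^{n-i}=\sum_{j=1}^nw_j\chi_j(s),\qquad\|\mathbf z\|_r=\frac{|\mathbf w|}{g(T)}.\tag{7}$$

This norm is the Lyapunov function for the difference of two neighboring solutions. Comparing coefficients gives

$$|z_1|\le nT^{n-1}g(T)\|\mathbf z\|_r,\qquad|z_i|\le CT^{n-i+\gamma}\|\mathbf z\|_r,\qquad\|\mathbf z\|_r\le\frac{C|\mathbf z|}{T^{n-1+\gamma}}.\tag{8}$$

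### 4.2 Auxiliary lemmata

The first lemma shows that an increase of $r$, however fast, cannot increase the norm. It is proven in Appendix A.2.

**Lemma 4.1.** *For fixed $\mathbf z$ and $r\in(0,1]$, the function $\|\mathbf z\|_r$ is nonincreasing in $r$, and $r^{5n-3}\|\mathbf z\|_r$ is nondecreasing in $r$.*

Let $0\le\alpha\le\beta\le1$ and $\beta>0$. The *system with floor $\alpha$ and cap $\beta$* is (3) with $r_0\le\beta$ and with $R$ replaced by

$$R_{\alpha\beta}=\max\{\alpha,\min\{\beta,R\}\}.$$

The differentiator itself has floor $0$ and cap $1$. Every solution satisfies $\alpha\le r\le\beta$ and

$$r(t)<\beta\quad\Longrightarrow\quad|e(t)|\le\Gamma(T(t)).\tag{9}$$

If $\alpha>0$, then $R_{\alpha\beta}$ is Lipschitz continuous and $T\ge T_\alpha$. The right-hand side of (3a) is then a causal, locally Lipschitz functional of $\mathbf y$ with linear growth. Picard iteration therefore gives a unique global solution.

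The second lemma covers zero floors as well. It is proven in Appendix A.3.

**Lemma 4.2.** *Let $(\mathbf y,r)$ and $(\tilde{\mathbf y},\tilde r)$ be solutions with a common cap $\beta$, floors $\alpha,\tilde\alpha$, and inputs satisfying $\sup_t|u-\tilde u|\le\delta$. Let $\rho,r_*\in(0,\beta]$ with $r_*\ge\max\{r_0,\tilde r_0\}$. Define $\nu_\beta=c\varepsilon T_\beta^{2\gamma-1}$ and*

$$\begin{aligned}B(t)={}&\Big[\|\tilde{\mathbf y}(0)-\mathbf y(0)\|_{r_*}+2(2r_*-r_0-\tilde r_0)\Big]\exp(-\nu_\beta t)\\&+2|\tilde\alpha-\alpha|+C_1\frac{\delta+T_\rho^n}{T_\rho^{n-1+2\gamma}},\end{aligned}\tag{10}$$

*with a sufficiently large constant $C_1$ depending only on $n,\lambda_1,\dots,\lambda_n,\gamma$. Then, as long as both solutions exist,*

$$|\tilde r-r|\le B,\qquad\|\tilde{\mathbf y}-\mathbf y\|_{\hat r}\le B,\qquad\text{where }\hat r=\min\{\beta,r+\rho+B\}.\tag{11}$$

For $\delta=0$, the last term of (10) is $C_1T_\rho^{1-2\gamma}$. It vanishes as $\rho\to0$, because $\gamma<\frac12$.

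### 4.3 Proof of Theorem 3.2

*Statement (b).* Apply Lemma 4.2 with zero floors, $\beta=1$, and

$$T_\rho=\min\{1,\delta\}^{1/n},\qquad r_*=\max\{r_0,\tilde r_0,\min\{1,D\}^{(1-\gamma)/n}\},$$

taking limits if one of these numbers is zero. The last term of (10) is at most $2C_1\omega(\delta)$. By (8), the bracket in (10) is at most $C(D+D^{(1-\gamma)/n})\le C\omega(D)$. Since $\nu_1=\nu$, inequality (5) follows from (11) and (8).

*Statement (a).* Uniqueness follows from (5). For existence, consider the solutions with cap $1$, floor $\alpha>0$, and the given input and initial state. By Lemma 4.2 with $\delta=0$, $\rho\to0$, and $r_*\to r_0$, they converge uniformly as $\alpha\to0$. The limit $(\mathbf y,r)$ satisfies (3b), because $R$ is uniformly continuous.

By (9), the injections $\lambda_ie/T^i$ of the approximating solutions are locally bounded, uniformly in $\alpha$. At times with $r(t)>0$, they converge to those of the limit. At times with $r(t)=0$, (9) shows that they tend to zero for $i<n$, and that their accumulation points lie in $[-\lambda_n,\lambda_n]$ for $i=n$. The derivatives converge weakly on bounded intervals, so the limit is a solution.

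*Statement (c).* The solution is compared with a linear differentiator tuned to $N$. For $N>0$, define $\alpha$ by

$$T_\alpha^n=\min\left\{1,\frac{2^n\lambda_nN}{\lambda_n-1}\right\}.$$

Let $\mathbf y^\circ$ solve (3a) with input $u$, constant $T=T_\alpha$, and $\mathbf y^\circ(0)=\mathbf f(0)$. Since $\chi$ is Hurwitz, rescaling time by $T_\alpha$ gives

$$|y_i^\circ-f^{(i-1)}|\le C(T_\alpha^{n+1-i}+NT_\alpha^{1-i}).\tag{12}$$

In transfer function notation, the residual is

$$e^\circ=\prod_j\frac{T_\alpha s}{T_\alpha s+p_j}\,\eta+\prod_j\frac{T_\alpha}{T_\alpha s+p_j}\,f^{(n)}.$$

The factors have peak gains $2$ and $T_\alpha/p_j$, respectively, so $|e^\circ|\le2^nN+T_\alpha^n/\lambda_n$. If $\alpha<1$, this bound equals $T_\alpha^n\le\Gamma(T_\alpha)$. In either case $R(|e^\circ|)\le\alpha$. Hence $(\mathbf y^\circ,\alpha)$ is a solution with floor $\alpha$ and any cap $\beta\ge\alpha$. For $N=0$, the same is true with $\alpha=0$ and $\mathbf y^\circ=\mathbf f$.

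Let $\mathbf z=\mathbf y-\mathbf y^\circ$. In view of (12), it suffices to show that

$$|z_i|\le CT_\alpha^{n+1-i}\tag{13}$$

holds after the stated time. Lemma 4.2 is applied with $(\mathbf y^\circ,\alpha)$ as the first solution, $\delta=0$, $\rho\to0$, and $r_*=\beta$.

For $\beta=1$, it yields $\|\mathbf z\|_1\le\frac12+2\alpha$ after a time $C\log(2+|\mathbf z(0)|)$. If $\alpha>\frac18$, this proves (13). Otherwise, the property

$$r(t)\le\beta\quad\text{and}\quad\|\mathbf z(t)\|_\beta\le\beta\qquad\text{for all }t\ge t_0\tag{14}$$

holds with $\beta=1$ and $t_0$ equal to that time.

Suppose that (14) holds for some $\beta\ge8\alpha$. From $t_0$ on, $(\mathbf y,r)$ then also solves the system with cap $\beta$. Restarting both solutions at $t_0$ gives

$$B(t)\le5\beta\exp(-\nu_\beta(t-t_0))+2\alpha.$$

After a further time $\nu_\beta^{-1}\log40$, one has $\alpha+B\le\beta/2$. By (11) and Lemma 4.1, (14) then holds with $\beta/2$ in place of $\beta$.

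All these halving steps together take at most the time

$$\frac{\log40}{c\varepsilon}\sum_{k\ge0}2^{-k(1-2\gamma)/(1-\gamma)}<\infty,$$

which does not depend on $N$. By (8), property (14) implies $|z_i|\le CT_\beta^{n+1-i}$. If $\alpha>0$, the steps end with $\beta<8\alpha$, and (13) follows. If $\alpha=0$, they continue indefinitely and give $\mathbf z=\mathbf 0$. ∎

## 5 Example

For $n=2$, the conditions on the poles hold for some $\gamma<\frac12$ if and only if $\lambda_1^2>\frac{36}5\lambda_2$, because

$$\frac{2p_1}{p_2-p_1}=\frac{\lambda_1}{\sqrt{\lambda_1^2-4\lambda_2}}-1.$$

The gains admitted by Seeber (2023, Theorem 3.2) satisfy $\lambda_1^2>8(\lambda_2+1)$ and $\lambda_2>1$. All of them may therefore be used in (3) without change.

For instance, the gains $\lambda_1=4.1$, $\lambda_2=1.1$ simulated there allow $\gamma=\frac16$ and $\varepsilon=3\cdot10^{-4}$. With these gains, Proposition 3.1 gives arbitrarily close inputs of amplitude about $N$ for which the outputs of the super-twisting differentiator differ by a fixed multiple of $\sqrt{NL}$.

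Differentiator (3) also has an ultimate error of order $\sqrt{NL}$ for $N\le\bar N$. In addition, from equal initial states, any two inputs at distance $\delta\le\bar N$ yield

$$|y_2(t)-\tilde y_2(t)|\le C\sqrt{\bar NL}\,(\delta/\bar N)^{1/3}\qquad\text{for all }t\ge0.$$

## 6 Conclusion and Outlook

With static output injection of the form (1), exactness and power-law accuracy exclude continuous dependence on the input. Under the parameter conditions (4), one additional state removes this conflict at every order and yields incremental input-to-state stability. It remains open whether a finite-dimensional exact differentiator can attain the Hölder exponent $1/n$ itself, and whether the term linear in $N$ can be removed from (6). Tight constants and less restrictive decay rates would be needed for practical tuning.

## Appendix A Proofs

### A.1 Proof of Proposition 3.1

In this proof, constants may depend on $\boldsymbol\phi$, $L$, and $N$.

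**Step 1: the injection near zero.** Condition (E) with $f=\pm Lt^n/n!$ gives $\pm L\mathbf b\in\Phi_0$. Hence $\mathbf 0\in\Phi_0$, $\phi_i(0^\pm)=0$ for $i<n$, and

$$\mu=\phi_n(0^+)-\phi_n(0^-)\ne0.$$

It is shown next that

$$|\phi_i(a)|\le C|a|^\kappa\qquad\text{for }i<n\text{ and small }a\ne0.\tag{15}$$

Fix a smooth function $\vartheta:\mathbb R_{\ge0}\to[0,1]$ that vanishes near $0$ and equals $1$ for $t\ge1$. For $\varrho\in(0,1]$, let

$$\dot{\bar{\mathbf y}}=\mathbf J\bar{\mathbf y}+\varrho\vartheta\boldsymbol\phi(a),\qquad\bar{\mathbf y}(0)=\mathbf 0,\qquad f=\bar y_1.$$

Then $f^{(i)}=\bar y_{i+1}+\varrho\sum_{k\le i}\phi_k(a)\vartheta^{(i-k)}$. Thus $\mathbf f(0)=\mathbf 0$, and $\varrho$ can be fixed such that $f\in\mathcal F_L$ for all $0<|a|\le1$. For $t\ge1$, one has $f^{(i)}-\bar y_{i+1}=\varrho\phi_i(a)$.

By Lyapunov's convexity theorem, a measurable $[0,1]$-valued function on an interval can be replaced by a $\{0,1\}$-valued one without changing its integrals against finitely many integrable functions (Hermes and LaSalle, 1969). Replace $\varrho\vartheta$ in this way by $\pi$ on each interval $[kh,(k+1)h]$, preserving the moments of order less than $n$.

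The solution of $\dot{\mathbf y}=\mathbf J\mathbf y+\pi\boldsymbol\phi(a)$, $\mathbf y(0)=\mathbf 0$, equals $\bar{\mathbf y}$ at all times $kh$ and is uniformly $O(h)$-close to it. Since $\mathbf 0\in\Phi_0$, it solves (1) with $u=y_1+a\pi$. For small $h$, $|u-f|\le2|a|$. Condition (A) thus gives $\varrho|\phi_i(a)|\le K(2|a|)^\kappa$, proving (15).

**Step 2: a nominal difference.** The two solutions are separated by pulses that accumulate at the initial time, as in Bressan's example from impact mechanics, see Ballard (2000). Choose $m\ge\max\{2,n/\kappa\}$, and for $j\ge1$ define

$$t_j=4^{-nj},\qquad I_j=[t_j,t_j+t_j^m],\qquad\varsigma_j=(-\operatorname{sign}\mu)^j.$$

Let $v=|\mu|\varsigma_j$ on $I_j$ and $v=0$ elsewhere. The solution of $\dot{\boldsymbol\zeta}=\mathbf J\boldsymbol\zeta+v\mathbf b$, $\boldsymbol\zeta(0)=\mathbf 0$, is

$$\zeta_i(t)=\frac1{(n-i)!}\int_0^t(t-\sigma)^{n-i}v(\sigma)\,\mathrm d\sigma.$$

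The pulses occupy a subset of $[0,t]$ of measure $O(t^m)$, so $|\zeta_i(t)|\le Ct^{m+n-i}$.

For $t\in I_j$, the pulse $I_{j+1}$ contributes at least $|\mu|t_{j+1}^m(t_j/2)^{n-i}$ to the integral, with sign $\varsigma_{j+1}$. All earlier pulses together contribute at most $|\mu|t_{j+1}^m(2t_j)^{n-i}/(4^n-1)$, which is at most one third of that. The contribution of $I_j$ vanishes at $t=t_j$, and for $i=1$ it is $O(t_j^{mn})=o(t_j^{m+n-1})$. Hence there is $c_0>0$ such that, for all large $j$,

$$\varsigma_{j+1}\zeta_1(t)\ge2c_0t^{m+n-1}\ \text{ on }I_j,\qquad|\zeta_i(t_j)|\ge2c_0t_j^{m+n-i}.\tag{16}$$

**Step 3: two solutions.** Prescribe the residual $e=0$ on the pulses and at $t=0$, and $e=N/2$ elsewhere. On $I_j$, select as injection the limit of $\boldsymbol\phi$ from the side with sign $\varsigma_{j+1}$. Integrating (1) from zero defines $\mathbf y$, which is a solution with input $u=y_1+e$. Let $t^*$ be one of the $t_j$, small enough that $|u|\le N$ on $[0,t^*]$. Set $u=0$ after $t^*$.

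For large $k$, start a second solution at time $t_k$ from $\mathbf y(t_k)+\boldsymbol\zeta(t_k)$. Let $\mathbf z$ be its difference from $\mathbf y$, and write $\dot{\mathbf z}=\mathbf J\mathbf z+v\mathbf b+\mathbf d$. As long as

$$|z_1-\zeta_1|\le c_0t^{m+n-1},\tag{17}$$

the following estimates hold for $t\to0$, uniformly in $k$.

- On $I_j$, the second solution has the residual $-z_1$, whose sign is $-\varsigma_{j+1}$ by (16). Since $-\varsigma_{j+1}\mu=|\mu|\varsigma_j$, this gives $d_n=o(1)$. By (15), $d_i=O(t^n)$ for $i<n$.
- Off the pulses, Lipschitz continuity of $\boldsymbol\phi$ near $N/2$ gives $|\mathbf d|\le C|z_1|=O(t^{m+n-1})$.

Consequently, $\int_{t_k}^t|d_l|\,\mathrm d\sigma=o(t^{m+n-l})$ for every $l$, and

$$|z_i-\zeta_i|\le\sum_{l\ge i}t^{l-i}\int_{t_k}^t|d_l|\,\mathrm d\sigma=o(t^{m+n-i}).$$

If $t^*$ is small enough, independently of $k$, the right-hand side is at most $\frac12c_0t^{m+n-i}$. Thus the solution continues, and (17) persists, up to $t^*$.

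These solutions are uniformly Lipschitz continuous, and their residuals are bounded away from zero on compact subsets of $(0,t^*]$. A subsequence therefore converges, as $k\to\infty$, to a solution $\tilde{\mathbf y}$ with $\tilde{\mathbf y}(0)=\mathbf 0$. By (16), $\tilde y_i(t^*)\ne y_i(t^*)$ for all $i$.

**Step 4: approximation.** For either solution, move its residual by $1/k$ away from zero. Where the residual vanishes, move it to the side whose limit was selected as injection (at $t=0$, to either side). Call the result $e^k$. Define $\mathbf y^k$ by integrating $\dot{\mathbf y}^k=\mathbf J\mathbf y^k+\boldsymbol\phi(e^k)$ from zero, and let $u^k=y_1^k+e^k$ on $[0,t^*]$ and $u^k=0$ afterwards.

By dominated convergence, $\mathbf y^k$ tends uniformly to the given solution, and $u^k\to u$ uniformly. Since $|e^k|\ge1/k$, the right-hand side of (1) is Lipschitz continuous in a tube around $\mathbf y^k$. Hence $\mathbf y^k$ is the only solution with input $u^k$ and zero initial state. ∎

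### A.2 Proof of Lemma 4.1

Applying $T\partial_T$ to the polynomial on the left in (7) has the same effect as applying $-s\partial_s$. Partial fractions give

$$s\chi_k'(s)=\sum_{l\ne k}\frac{p_l\chi_l(s)-p_k\chi_k(s)}{p_l-p_k}.$$

Therefore,

$$T\frac{\mathrm dw_j}{\mathrm dT}=\sum_{k\ne j}\frac{p_j}{p_k-p_j}(w_j+w_k).$$

Let $\mathbf z\ne\mathbf 0$, and consider an index $j$ with $|w_j|=|\mathbf w|$. By symmetry, assume $w_j>0$. Then $0\le w_j+w_k\le2w_j$ for all $k$. By (4), the terms with $k>j$ sum to a value in $[0,\gamma w_j]$. Each term with $k<j$ lies in $[-\frac52w_j,0]$, because

$$\frac{2p_j}{p_j-p_k}=2+\frac{2p_k}{p_j-p_k}\le2+\gamma.$$

Thus $\mathrm d\log|\mathbf w|/\mathrm d\log T\in[-\frac52(n-1),\gamma]$ almost everywhere. Moreover,

$$\frac{\mathrm d\log g}{\mathrm d\log T}=\gamma(1+T^\gamma)\in[\gamma,1],\qquad\frac{\mathrm d\log T}{\mathrm d\log r}=\frac1{1-\gamma}<2.$$

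Together, these give $\mathrm d\log\|\mathbf z\|_r/\mathrm d\log r\in[-(5n-3),0]$. ∎

### A.3 Proof of Lemma 4.2

**Step 1: raising the floor.** Let $(\mathbf y,r)$ be a solution with floor $\alpha<\rho$. It is first rewritten as a solution of a slightly perturbed system with floor $\rho$.

At times with $r<\rho$, let $a=e/T^n$ if $T>0$ and $a=\dot y_n/\lambda_n$ if $T=0$. On the null set where $T=0$ and the sliding mode relations fail, let $a=0$. At the times with $r<\rho$, define

$$e'=aT_\rho^n,\qquad d_i=\lambda_ia(T^{n-i}-T_\rho^{n-i})\quad(i<n),\qquad d_n=0.$$

At all other times, let $e'=e$ and $\mathbf d=\mathbf 0$.

By (9), $|a|\le\exp(T_\rho^\gamma)<3$. Thus $|e'|\le\Gamma(T_\rho)$ whenever $r<\rho$, and

$$R_{\rho\beta}(|e'|)=\max\{\rho,R_{\alpha\beta}(|e|)\}$$

holds at all times. It follows that $(\mathbf y,\max\{r,\rho\})$ solves the system with floor $\rho$ and input $u'=y_1+e'$, with $\mathbf d$ added to the right-hand side of (3a). The perturbations satisfy

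$$|u'-u|\le3T_\rho^n,\qquad|d_i|\le3\lambda_iT_\rho^{n-i}\quad(i<n),\qquad d_n=0.\tag{18}$$

Apply this to each of the two solutions whose floor is below $\rho$. The difference of the floors does not increase. The difference $\tilde r-r$ changes by at most $\rho\le T_\rho^{1-2\gamma}$, which is absorbed in (10) by enlarging $C_1$. The change of $r$ accounts for the summand $\rho$ in $\hat r$. It thus remains to consider floors of at least $\rho$, with the perturbations (18).

**Step 2: reduction to neighboring solutions.** Connect the data of the two solutions by three line segments, each parametrized over $[0,1]$. To each segment, assign a function $b(t)=b_0\exp(-\nu_\beta t)+b_1$ as follows.

1. Raise $r_0$ to $r_*$. Here $b_0=2(r_*-r_0)$ and $b_1=0$.
2. Move the initial value of $\mathbf y$, the input, $\mathbf d$, and the floor to those of the second solution. Here $b_0=\|\tilde{\mathbf y}(0)-\mathbf y(0)\|_{r_*}$ and
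$$b_1=2|\tilde\alpha-\alpha|+\frac{C_2\delta'}{T_\rho^{n-1+2\gamma}},\qquad\delta'=\delta+T_\rho^n,$$
with a constant $C_2$ chosen below.
3. Lower $r_*$ to $\tilde r_0$. Here $b_0=2(r_*-\tilde r_0)$ and $b_1=0$.

Segments with $b=0$ are trivial and are omitted. Fix a compact time interval.

From now on, $(\mathbf y,r)$ and $(\tilde{\mathbf y},\tilde r)$ denote the solutions at two parameters $\theta$ and $\theta+h$ of one segment. Write $\mathbf z=\tilde{\mathbf y}-\mathbf y$, $\Delta r=\tilde r-r$, and likewise for the data. Let

$$V(t)=\|\mathbf z(t)\|_{r(t)}.$$

Gronwall's inequality gives $\mathbf z=O(h)$ and $\Delta r=O(h)$. Constants in $O(\cdot)$ may depend on $\rho$, the data, and the time interval, but not on $\theta$, $h$, or $t$.

Steps 3 and 4 show that, for all sufficiently small $h$,

$$V\le hb,\qquad|\Delta r|\le hb.\tag{19}$$

This proves the lemma. Indeed, summing the second inequality over fine partitions of the segments gives the first inequality in (11). It also shows that all intermediate values of $r$ are at most $\hat r$. By Lemma 4.1, the first inequality in (19) may then be summed in the norm $\|\cdot\|_{\hat r}$.

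**Step 3: the peak detector.** Suppose that $V\le hb+h^2$ on $[0,t]$. It is claimed that

$$|\Delta r(t)|\le(1-2cT(t)^\gamma)\,hb(t)+O(h^2).\tag{20}$$

Let $\Delta r(t)>0$; the other sign is treated in the same way.

If $\tilde r(t)=\tilde r_0-\varepsilon t$, then $\Delta r(t)\le\Delta r_0\le hb_0/2$. Also $t\le\beta/\varepsilon$, so $\nu_\beta t\le c$. Hence $\Delta r(t)\le\frac12\exp(c)hb(t)$, which implies (20).

Otherwise, there is $\sigma\le t$ such that $\tilde Q=R_{\tilde\alpha\beta}(|\tilde e(\sigma)|)$ satisfies

$$\tilde r(t)+\varepsilon(t-\sigma)-h^2\le\tilde Q\le\tilde r(\sigma)\le\tilde r(t)+\varepsilon(t-\sigma).$$

With $Q=R_{\alpha\beta}(|e(\sigma)|)$, equation (3b) gives $\Delta r(t)\le\tilde Q-Q+h^2$. Furthermore,

$$Q,\quad\tilde Q,\quad\text{and}\quad r(t)+\varepsilon(t-\sigma)\quad\text{all equal}\quad r(\sigma)+O(h).\tag{21}$$

If $\tilde Q\le Q$ or $\tilde Q=\tilde\alpha$, then $\tilde Q-Q\le hb_1/2$, and (20) follows. In the remaining case, $\tilde Q>\tilde\alpha$ and $Q<\beta$, so that

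$$|\tilde e(\sigma)|\ge\Gamma(T_{\tilde Q}),\qquad|e(\sigma)|\le\Gamma(T_Q).$$

Let $S=T(\sigma)$ and $x=cS^\gamma$. The derivative of $\Gamma(T_r)$ with respect to $r$ is $(n+\gamma T_r^\gamma)T_r^{n-1}g(T_r)$. Using (21), (8), and (18),

$$\begin{aligned}n(1+8x)S^{n-1}g(S)(\tilde Q-Q)&\le|z_1(\sigma)|+|\Delta u(\sigma)|+O(h^2)\\&\le n(1+x)S^{n-1}g(S)\,hb(\sigma)+O(h^2).\end{aligned}$$

In the last inequality, $\Delta u=0$ on the first and third segments. On the second one, $|\Delta u|\le6h\delta'\le nxS^{n-1}g(S)hb_1$ holds for $C_2\ge6/(nc)$, because $S\ge T_\rho$ and $g(S)\ge S^\gamma$.

By (21) and $S\le T_\beta$,

$$\nu_\beta(t-\sigma)\le cT_\beta^{2\gamma-1}S^{1-\gamma}+O(h)\le x+O(h).$$

Thus $b(\sigma)\le\exp(x)b(t)+O(h)$. For $0\le x\le\frac1{32}$,

$$(1+x)\exp(x)\le1+3x\le(1+8x)(1-2x).$$

Therefore $\tilde Q-Q\le(1-2x)hb(t)+O(h^2)$. Since $S\ge T(t)-O(h)$ by (21), this proves (20).

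**Step 4: the observer.** If $\Delta r\ne0$, then at least one of $r,\tilde r$ is below the cap. By (9), it follows that $\tilde e=a\Gamma(T)+O(h)$ for some $|a|\le1$. Subtracting the two equations (3a) thus gives, almost everywhere,

$$\dot z_i=z_{i+1}-\frac{\lambda_iz_1}{T^i}-i\lambda_iT^{n-i-1}g(T)\,a\,\Delta r+\frac{\lambda_i\Delta u}{T^i}+\Delta d_i+O(h^2).$$

Transform this equation by means of (7) and the identities

$$s\chi_j-\chi=-p_j\chi_j,\qquad\sum_ii\lambda_is^{n-i}=n\chi-s\chi'=\sum_jp_j\chi_j.$$

The result is

$$T(\mathbf W_T\dot{\mathbf z})_j=-p_j\big(w_j+g(T)\,a\,\Delta r\big)+F_j+O(h^2).$$

Here $F_j$ is a fixed linear combination of $\Delta u/T^{n-1}$ and of $\Delta d_i/T^{n-1-i}$ for $i<n$. It vanishes on the first and third segments. On the second one, (18) gives $|F_j|\le Ch\delta'/T_\rho^{n-1}$. For sufficiently large $C_2$, depending only on $n,\lambda_1,\dots,\lambda_n,\gamma$, one therefore has

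$$|F_j|/g(T)\le\tfrac12cp_1T^\gamma hb.$$

The state $r$ decreases at most at the rate $\varepsilon$. By Lemma 4.1, $V$ is hence the sum of a Lipschitz continuous and a nonincreasing function. The same lemma shows that the change of $r$ contributes at most $(5n-3)\varepsilon V/r$ to $\dot V$. Since $T/r=T^\gamma$, evaluating the derivative at the indices with $|w_j|=|\mathbf w|$ yields, almost everywhere,

$$T\dot V\le\max_j\big[-p_j(V-|\Delta r|)\big]+\tfrac12cp_1T^\gamma hb+(5n-3)\varepsilon T^\gamma V+O(h^2).$$

Consider such a time $t$ with $V(t)\ge hb(t)$ and $V\le hb+h^2$ on $[0,t]$. By (20),

$$V-|\Delta r|\ge2cT^\gamma hb-O(h^2).$$

Moreover, $-T\dot b\le\nu_\beta Tb\le\varepsilon T^\gamma b$, and $5n\varepsilon\le cp_1$ by (4). For small $h$, this gives

$$T\frac{\mathrm d}{\mathrm dt}(V-hb)\le-\tfrac12cp_1T^\gamma hb+O(h^2)<0.\tag{22}$$

Initially, $V(0)\le hb(0)$. Indeed, $\mathbf z(0)=\mathbf 0$ on the first and third segments, while $r(0)\ge r_*$ on the second one.

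Suppose that $V>hb$ at some time, and let $t_0$ be the infimum of such times. Since $V$ increases at a bounded rate, $V(t_0)\le hb(t_0)$, and $V\le hb+h^2$ holds up to some time $t_1>t_0$. On $[t_0,t_1]$, the function $\max\{V-hb,0\}$ is again a sum of a Lipschitz continuous and a nonincreasing function. Its derivative is nonpositive almost everywhere by (22). Hence it vanishes on $[t_0,t_1]$, contradicting the definition of $t_0$.

Thus $V\le hb$ throughout. For small $h$, (20) then gives $|\Delta r|\le hb$, which proves (19). ∎
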